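# Two-Sample Instrumental Variable Analyses with Heterogeneous Noise: A Majority Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample instrumental variable analysis estimates the first stage in one population and uses it in another. Zhao, Wang, Spiller, Bowden and Small (2019) showed that, for a non-additive exposure equation, this relies on the exposure noise having the same distribution in both populations, which they note is in general untestable. We ask whether the assumption can be replaced by a survey of the exposure alone in the outcome population. For a continuous, rank-invariant exposure the answer depends on one number. The causal effect is identified for every exposure equation if and only if some value of the instrument has probability at least one half. Below this threshold, two linear causal effects in any prescribed ratio can generate identical data. Above it, the minimax rate of estimation is $n^{-1/2}$. At the threshold, the rate is $n^{-1/4}$ if the most frequent value is the smallest or the largest, and $n^{-1/6}$ if it is the center of a symmetric distribution. For a genetic variant in Hardy–Weinberg equilibrium, identification is guaranteed exactly when the minor allele frequency is at most $1-1/\sqrt2\approx0.293$ or equals $1/2$.

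## 1. Introduction

A two-sample instrumental variable (TSIV) estimator combines an instrument–exposure association from population $a$ with an instrument–outcome association from population $b$ (Angrist and Krueger, 1992). In Mendelian randomization the two populations are often different. Zhao et al. (2019) separated two requirements for combining them. *Structural invariance* says that the exposure is the same function of the instrument and the noise in both populations. *Noise homogeneity* says that the noise has the same distribution in both. They showed that the second can be dropped if the exposure equation is additive. In general its failure rescales the estimand by an unknown factor, and they could not test it because the exposure is missing from sample $b$.

However, the marginal distribution of the exposure in population $b$ is often easy to obtain. Health surveys report the distribution of body mass index, for example, without collecting genotypes. This suggests a simple question. *Can a survey of the exposure, linked to neither the instrument nor the outcome, take the place of noise homogeneity?*

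One unknown distribution is being exchanged for one observed distribution, so a positive answer is plausible. We will show that the answer is positive for all exposure equations exactly when the instrument takes one of its values at least half of the time. In particular, the survey always suffices for a binary instrument, and it can fail completely for an instrument with three values.

Section 2 sets up the problem and reviews related work. Section 3 proves identification when there is a majority value, and Section 4 proves the converse. Section 5 derives minimax rates, including the transition at the threshold. Section 6 specializes the results to genetic instruments, and Section 7 discusses their limits.

## 2. Background on TSIV analyses

### 2.1 Problem setup

Superscripts $s\in\{a,b\}$ indicate the population. The instrument $z$ takes the values $0,\dots,K$, each with positive probability in both populations. Write
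$$p_j=\mathrm P(z^b=j),\qquad p_*=p_{j_*}=\max_j p_j .$$

**Assumption 1** (Valid instrument and structural invariance). For $s\in\{a,b\}$,
$$y^s=g^s(x^s,u^s),\qquad x^s=f(z^s,v^s),$$
and $z^s$ is independent of $(u^s,v^s)$.

Structural invariance has no content if $v$ is unrestricted, because $v$ could contain the population label. We use the standard restriction for a continuous exposure.

**Assumption 2** (Rank invariance). Each $f(j,\cdot)$ is strictly increasing on $(0,1)$. The noise $v^a$ is uniform on $(0,1)$, and $v^b$ has a continuous distribution function $G$ on $(0,1)$.

Uniformity of $v^a$ is a normalization. Noise homogeneity is the special case $G(r)=r$. Some results also use the next assumption.

**Assumption 3** (Monotonicity). $f(j,v)$ is nondecreasing in $j$.

**The TSIV problem with an exposure survey:** We observe three independent samples, one of $(z^a,x^a)$, one of $(z^b,y^b)$, and one of $x^b$ alone. What can be learned about the effect of $x$ on $y$ in population $b$?

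For a nonzero vector $\lambda$ with $\sum_j\lambda_j=0$, normalized so that $\sum_j|\lambda_j|=2$, define
$$\beta_\lambda=\frac{\sum_j\lambda_j\mathrm E[y^b\mid z^b=j]}{\delta_\lambda},\qquad \delta_\lambda=\sum_j\lambda_j\mathrm E[x^b\mid z^b=j]. \tag{1}$$
We assume that the means exist and that $\delta_\lambda\ne0$. These ratios are the estimands of one-sample instrumental variable estimators in population $b$. In the linear model $y^b=\beta x^b+u^b$ they all equal $\beta$. Under Assumption 3, the ratio comparing two instrument values is the average causal response of Angrist and Imbens (1995).

The numerator of (1) is observed, so the problem lies in the denominator. Let
$$\varphi_j(t)=\mathrm P(x^a\le t\mid z^a=j),\qquad F(t)=\mathrm P(x^b\le t).$$
Both are observed. By Assumption 2, $\varphi_j$ is continuous and $\varphi_j(f(j,r))=r$. Moreover $\mathrm P(x^b\le t\mid z^b=j)=G(\varphi_j(t))$, and therefore
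$$F(t)=\sum_{j=0}^K p_j\,G(\varphi_j(t)). \tag{2}$$
If (2) determines $G$, then $\beta_\lambda$ is identified. Conversely, any continuous distribution functions $\varphi_j$ arise in this way, with $f(j,\cdot)$ the quantile function of $\varphi_j$. Assumption 3 corresponds to $\varphi_0\ge\dots\ge\varphi_K$.

Table 1 lists our results.

*Table 1. Summary of results. The rates are for a fixed instrument distribution and a monotone exposure equation.*

| Instrument distribution in population $b$ | Identified for every $f$? | Minimax rate |
|---|---|---|
| $p_*>1/2$ | Yes | $n^{-1/2}$ |
| $p_*=1/2$ and $j_*\in\{0,K\}$ | Yes | $n^{-1/4}$ |
| $p_*=1/2$ and $p$ symmetric about $j_*$ | Yes | $n^{-1/6}$ |
| $p_*=1/2$, other cases | Yes | between $n^{-1/4}$ and $n^{-1/6}$ |
| $p_*<1/2$ | No | no consistent estimator |

### 2.2 Literature review

**TSIV with heterogeneous samples.** Inoue and Solon (2010), Graham, Pinto and Egel (2016), Shu and Tan (2020) and Sun and Miao (2022) allow the instruments or covariates to be distributed differently in the two samples. Kasenally, Guan and Windmeijer (2026) develop efficient estimation and weak-instrument inference for heterogeneous samples. These methods carry the first-stage regression from one population to the other. Here that regression changes by an unknown amount. The closest results are Propositions 2 and 3 of Zhao et al. (2019), which assume additivity and noise homogeneity, respectively. We assume neither.

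**Rank invariance and data combination.** A scalar monotone first stage is used by Imbens and Newey (2009). A common structural function with population-specific noise is the basis of the changes-in-changes model of Athey and Imbens (2006). Gechter (2024) and Bateni et al. (2025) transport treatment effects to a population in which only untreated responses are observed. That design corresponds to $p_0=1$, where (2) is solved immediately. Without a structural link, recovering conditional means from a pooled distribution is the ecological inference problem of Cross and Manski (2002), which generally yields only bounds.

**Functional equations.** Equation (2) is a linear iterative functional equation (Kuczma, Choczewski and Ger, 1990). Inverting it when one weight exceeds one half is a standard contraction argument, used for two-component location mixtures by Bordes, Mottelet and Vandekerkhove (2006). Iterating the quantile map between two instrument values is the device of D'Haultfœuille and Février (2015) and Torgovitsky (2015). Parts (a) and (c) of Lemma 1 below build on these two ideas. To our knowledge, the general boundary case, the necessity of a majority, and the minimax rates are new.

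## 3. Identification with a majority value

The difference $D$ of two candidates for $G$ is continuous, vanishes at $0$ and $1$, and has total variation at most $2$. The next lemma shows that $D$ is small if the two candidates nearly agree in (2). Throughout, $\|\cdot\|$ is the supremum norm.

**Lemma 1.** *Let $p_*=1/2+\varepsilon$ with $\varepsilon\ge0$. Let $D$ be as above, and suppose that $\|\sum_jp_jD\circ\varphi_j\|\le\eta$. Then:*

*(a) $\|D\|\le\eta/(2\varepsilon)$ if $\varepsilon>0$;*

*(b) $\|D\|\le3\eta^{1/3}$;*

*(c) $\|D\|\le3\eta^{1/2}$ if Assumption 3 holds and $j_*\in\{0,K\}$.*

*Proof.* For $j\ne j_*$ put $w_j=p_j/p_*$ and $T_j(r)=\varphi_j(f(j_*,r))$, with $T_j(0)=0$ and $T_j(1)=1$. The maps $T_j$ are nondecreasing and $\sum_jw_j\le1$. Evaluating the hypothesis at $t=f(j_*,r)$ gives
$$\Big|D(r)+\sum_{j\ne j_*}w_jD(T_j(r))\Big|\le\frac{\eta}{p_*}\le2\eta,\qquad 0\le r\le1. \tag{3}$$
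Taking suprema proves (a).

For (b), consider the largest alternating sums
$$V_m^\pm=\sup_{0\le r_1\le\dots\le r_m\le1}\ \pm\sum_{i=1}^m(-1)^{i-1}D(r_i),\qquad V_m=\max(V_m^+,V_m^-),\qquad V_0=0.$$
They are nonnegative because $D(0)=0$. With $r_0=0$ and $r_{m+1}=1$, twice the alternating sum equals $\sum_{i=0}^m(-1)^i\{D(r_{i+1})-D(r_i)\}$. Hence $V_m\le1$.

Each $T_j$ preserves the order of the points, so (3) gives $V_m^\pm\le V_m^\mp+2m\eta$. Consequently
$$V_m^++V_m^-\ge2V_m-2m\eta. \tag{4}$$

Now take an alternating sum of length $m$ that starts with a plus sign and another that starts with a minus sign. Of their two first points, move the smaller one, with its sign, to the front of the other sum. This produces alternating sums of lengths $m+1$ and $m-1$ with the same total. Therefore
$$V_m^++V_m^-\le V_{m+1}+V_{m-1}. \tag{5}$$

Since $V_1=\|D\|$, (4) and (5) imply $V_{m+1}-V_m\ge\|D\|-m(m+1)\eta$. Summing over $m<N$ and using $V_N\le1$, we obtain
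$$\|D\|\le\frac1N+\frac{\eta N^2}{3}\qquad\text{for all }N\ge1.$$
If $0<\eta\le1$, take $N=\lceil\eta^{-1/3}\rceil$. If $\eta=0$, let $N\to\infty$. The case $\eta>1$ is trivial.

For (c), suppose $j_*=0$, so that $T_j(r)\le r$. Define a Markov chain with $R_0=r$ that moves from $R_i$ to $T_j(R_i)$ with probability $w_j$, and to $0$ with the remaining probability. Let $e_i=\mathrm E\,D(R_i)$. The paths are monotone, so $\sum_i|e_i-e_{i+1}|\le2$. By (3), $|e_i+e_{i+1}|\le2\eta$. Thus $|e_i|\ge|D(r)|-2i\eta$ and
$$|e_i-e_{i+1}|\ge2|D(r)|-(4i+2)\eta .$$
Summing over $i<N$ gives $|D(r)|\le1/N+N\eta$. Take $N=\lceil\eta^{-1/2}\rceil$, treating $\eta=0$ and $\eta>1$ as before. The case $j_*=K$ is symmetric. ∎

Part (b) with $\eta=0$ says that (2) has only one solution. This gives the first half of the answer.

**Proposition 1.** *Under Assumptions 1 and 2, if $p_*\ge1/2$, then $G$ and every $\beta_\lambda$ are identified. In particular, the noise $v$ is homogeneous if and only if $F=\sum_jp_j\varphi_j$.*

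**Remark 1.** The proposition covers every binary instrument. It needs no monotonicity in $z$, no continuity of $f$, and no restriction on the outcome equation. The condition $p_*\ge1/2$ can be checked in sample $b$.

## 4. Non-identification without a majority value

Suppose now that $p_*<1/2$. We first construct a nonzero solution of $\sum_jp_jD\circ\varphi_j=0$. We then turn it into two causal models that agree on all observed distributions.

### 4.1 A balanced walk

Think of $D$ as the height of a path, and of $K+1$ walkers who move forward along it without overtaking. Walker $j$ has weight $p_j$. We need their weighted height to be zero at all times.

**Lemma 2.** *Suppose $p_*<1/2$. There are a Lipschitz function $D$ on an interval $[0,L]$, with $D(0)=D(L)=0$ and $|D'|=1$ almost everywhere, and continuous nondecreasing maps $\psi_0\ge\dots\ge\psi_K$ from $[0,1]$ onto $[0,L]$, such that*
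$$\sum_jp_jD(\psi_j(t))=0\qquad\text{for all }t. \tag{6}$$
*At some time $t_0\in(0,1)$ the positions $\psi_j(t_0)$ are distinct, and $D'=1$ between $\psi_K(t_0)$ and $\psi_0(t_0)$. For a given contrast $\lambda$, we can also arrange that $\sum_j\lambda_j\psi_j(t_0)\ne0$.*

*Proof.* We start at time $t_0$ and extend the walk forward and backward. The path beyond the leading walker has not yet been drawn. The leader, together with any walkers who have joined it, can therefore go up or down as needed to maintain (6).

Choose $k$ with
$$\sum_{j<k}p_j<\frac12\le\sum_{j\le k}p_j .$$
Then $1\le k\le K-1$. We may assume that
$$\sum_{j<k}p_j\le\sum_{j>k}p_j . \tag{7}$$
Indeed, (7) is automatic if $\sum_{j\le k}p_j=1/2$. Otherwise $k$ is the unique median, and we can reverse the labels if necessary. The lemma is invariant under reversing the labels, time and path, with $D$ replaced by $-D(L-\cdot)$.

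Take an ascent of length $1$, with walker $0$ at the top and walker $K$ at the bottom. Place walkers $1,\dots,k$ within a small distance $d$ of the top, and the others within $d$ of the bottom, at distinct points in the correct order. A small perturbation ensures $\sum_j\lambda_j\psi_j(t_0)\neq0$. Shift the heights so that (6) holds.

In either time direction there is now a front cluster and a rear cluster. We describe the moves as if the initial segment were an ascent. In backward time, exchange up and down.

*Step 1: gathering the clusters.* The members of the front cluster other than the leader climb to the top. The members of the rear cluster climb to their foremost member. Meanwhile the leader keeps the balance by drawing a descent of length $O(d)$. Next the leader waits, and the rest of the front cluster descends to join it. The rear cluster keeps the balance by climbing a distance $O(d)$. For small $d$, it remains below the top. Each cluster now occupies a single point.

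If the front cluster has weight greater than $1/2$, go to Step 3. Otherwise, split the rear cluster into its foremost walker, called the middle walker, and the remaining rear group. Denote the front, middle and rear weights by $w_f,w_m,w_r$. In both time directions,
$$0<w_r\le w_f,\qquad 0<w_m<1/2. \tag{8}$$
In backward time this follows from (7) and $k\ge1$. In forward time it holds because the split occurs only if $w_f=1/2$, while $w_m\le p_*<1/2$.

*Step 2: three groups.* The middle walker climbs to the top while the front group prolongs its descent. The three groups are now separated by two monotone segments with opposite directions. Call their lengths $\ell_1$ (rear to middle) and $\ell_2$ (middle to front).

From such a configuration, with lengths $\ell_i$ and $\ell_{i+1}$, let the rear and middle move at speeds that keep the balance while the front waits. If $w_m\ell_{i+1}\le w_r\ell_i$, the middle walker reaches the front. The merged group has weight $1-w_r>1/2$, and we go to Step 3.

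Otherwise the rear group finishes its segment first. The middle walker then finishes its own segment, while the front draws a new one in the opposite direction, of length
$$\ell_{i+2}=(w_m\ell_{i+1}-w_r\ell_i)/w_f . \tag{9}$$
We are again in a configuration of the same kind.

If this continues forever, (9) has a positive solution. The roots of $w_f\xi^2-w_m\xi+w_r$ must then be real, since nonreal roots force a change of sign. The roots are positive, their product is at most $1$ by (8), and the polynomial equals $1-2w_m>0$ at $\xi=1$. Hence both roots lie in $(0,1)$, and $\sum_i\ell_i<\infty$.

*Step 3: two groups.* Let the front group have weight $w>1/2$. The rear group walks to the current position of the front group. The front group mirrors its ups and downs at $(1-w)/w$ times its speed. This multiplies the gap by $(1-w)/w<1$. Repeating the move forever uses a finite length of path.

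In all cases the path has finite length, and the walkers converge to its endpoint. The height there is zero by (6). Finally, parametrize time by the total distance walked, rescaled to $[0,1]$. ∎

### 4.2 Two indistinguishable linear models

Fix $\rho>1$. We construct two versions of population $b$, one with $y=x+u$ and one with $y=\rho x+u'$. Each is a union of blocks of individuals, described by finite measures that will be normalized at the end.

Write $x_j$ and $y_j$ for an individual's exposure and outcome when $z=j$. In a linear model we are free to choose $y_0$, since this amounts to choosing the outcome noise. The other outcomes are then $y_j=y_0+\beta(x_j-x_0)$.

**The main block.** Take the walk of Lemma 2, and insert at $t_0$ a pause of duration $\tau$ in which nobody moves. Time now runs over $[0,R]$, where $R=1+\tau$. An individual of type $\xi\in(0,L)$ has exposures
$$x_j(\xi)=\min\{t:\psi_j(t)\ge\xi\}.$$
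These are strictly increasing in $\xi$ and nondecreasing in $j$.

In the first model, types follow the measure $\nu$ with density $1$ where $D'=1$ and $1/R$ where $D'=-1$. In the second, they follow the measure $\nu'$ with the two densities exchanged. Then
$$\nu(0,\xi]-\nu'(0,\xi]=(1-1/R)D(\xi).$$
So $\nu$ and $\nu'$ have the same total mass $M\le L$. By (6), they also give the same pooled distribution of the exposure.

Let $c_0=\min_j\{\psi_{j-1}(t_0)-\psi_j(t_0)\}>0$. Types in $(\psi_j(t_0),\psi_{j-1}(t_0)]$ satisfy $x_j-x_{j-1}\ge\tau$. On these intervals $\nu$ has density $1$ and $\nu'$ has density $1/R$. All other types satisfy $x_K-x_0\le1$. Hence, for $j=1,\dots,K$,
$$\int(x_j-x_{j-1})\,d\nu\ge c_0\tau,\qquad \int(x_j-x_{j-1})\,d\nu'\le2L. \tag{10}$$

Independently of the type, let $y_0$ be uniform on $[0,(2+\rho)R]$ in the first model and on $[R,2R]$ in the second. Let $C_j(y)$ and $C_j'(y)$ be the masses of $\{y_j\le y\}$ in this block under the two models.

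The difference $C_{j-1}(y)-C_j(y)$ is the mass of $\{y_{j-1}\le y<y_j\}$. By (10), it is at least $c_0\tau/\{(2+\rho)R\}$ for $y\in[R,(2+\rho)R]$. The corresponding difference $C'_{j-1}-C'_j$ vanishes outside that interval and is at most $2\rho L/R$ inside it. Choosing $\tau>2\rho(2+\rho)L/c_0$ gives
$$H_j:=C_{j-1}+C_j'\ \ge\ C_j+C_{j-1}'=:H_j'. \tag{11}$$

**The compensating blocks.** The functions $H_j$ and $H_j'$ are distribution functions of compactly supported measures of mass $2M$. By (11), their quantile coupling consists of pairs $(\alpha,\alpha')$ with $\alpha\le\alpha'$.

For each $j=1,\dots,K$, add a block of mass $2M$ indexed by these pairs. An individual's exposure rises by $e=(\alpha'-\alpha)/(\rho-1)$ when $z$ passes from $j-1$ to $j$, and otherwise does not depend on $z$. In both models, set $y_0=\alpha-e$. For $z<j$ the two models give the same outcome. For $z\ge j$ the outcome is $\alpha$ in the first model and $\alpha-e+\rho e=\alpha'$ in the second.

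To make this block rank invariant, index it by $\xi\in(0,2M)$ and let $e(\xi)$ be the nondecreasing rearrangement of $e$. Set $x_i(\xi)=\xi+e(\xi)1\{i\ge j\}$, and draw $\alpha$ from its conditional distribution given $e$.

Add one last block of mass $M$, with $x_i(\xi)=\xi$ for all $i$. Its outcome has distribution function $C_0'$ in the first model and $C_0$ in the second.

**Assembling the blocks.** Translate the exposures so that the blocks occupy successive disjoint ranges. Concatenate the type intervals and rescale them to $(0,1)$. This defines one bounded $f$ satisfying Assumptions 2 and 3. In both models, the noise $v^b$ has a density bounded away from zero and infinity. The pooled exposure distributions agree in every block.

Given $z=i$, the unnormalized outcome distribution functions of the two models differ by
$$(C_i-C_i')+\sum_{j=1}^i(H_j-H_j')+(C_0'-C_0),$$
which telescopes to zero. Population $a$ is the same in both models. We have proved the converse of Proposition 1.

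**Proposition 2.** *Suppose $p_*<1/2$, and let $\rho>1$. There are two models that satisfy Assumptions 1–3 with the same bounded $f$, have the linear outcome equations $y^b=x^b+u^b$ and $y^b=\rho x^b+u^b$ respectively, and give identical distributions of $(z^a,x^a)$, of $(z^b,y^b)$ and of $x^b$. In both models, $G$ has a density bounded away from zero and infinity, and $\mathrm E[x^b\mid z^b=j]$ is strictly increasing in $j$.*

**Remark 2.** We may give population $a$ the noise distribution of the first model and renormalize $v$. The survey then agrees exactly with noise homogeneity. Two-sample two-stage least squares with indicator instruments converges to $1$, although the true effect may be $\rho$.

**Remark 3.** The $f$ constructed above has jumps, but (2) can also have several solutions when $f$ is smooth and nearly additive. Let $K=2$ and $p_*<1/2$, and take the real line as the noise scale. The weights are the sides of a nondegenerate triangle, so $p_0e^{is_0}+p_1+p_2e^{is_2}=0$ for some $s_0>0>s_2$. Put $\omega(r)=-\epsilon\sqrt{1+r^2}$ with $\epsilon$ small. The implicit function theorem, applied uniformly in $t$, gives smooth functions $s_j(t)=s_j+O(\epsilon)$ with derivatives $O(\epsilon)$ such that
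$$p_0e^{\omega(t+s_0(t))-\omega(t)+is_0(t)}+p_1+p_2e^{\omega(t+s_2(t))-\omega(t)+is_2(t)}=0 .$$
With $s_1=0$, the maps $\varphi_j(t)=t+s_j(t)$ and the function $D(r)=e^{\omega(r)}\cos r$ satisfy $\sum_jp_jD\circ\varphi_j=0$. If $G$ has density proportional to $e^{\omega}$, then $G+cD$ is another distribution function with the same $F$ for all small $c$.

## 5. Estimation near the threshold

Let each of the three samples have size $n$. Fix $K$, $\lambda$, $p_{\min}>0$ and $\Lambda>1$. Fix also $0<\delta_0\le\gamma/16$, where $\gamma=\max_k|\sum_{j\ge k}\lambda_j|\in(0,1]$.

Let $\mathcal M(p)$ be the class of models satisfying Assumptions 1–3 in which:

- the instrument has distribution $p$ in population $b$, and each of its values has probability at least $p_{\min}$ in both populations;
- $x$ and $y$ take values in $[0,1]$;
- $G$ has a density between $1/\Lambda$ and $\Lambda$;
- $|\delta_\lambda|\ge\delta_0$.

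The outcome equation is otherwise unrestricted. We study the minimax risk
$$\mathcal R_n(p)=\inf_{\hat\beta}\ \sup_{\mathcal M(p)}\ \mathrm E|\hat\beta-\beta_\lambda|.$$
The positive constants $c$ and $C$ depend only on $K,\lambda,p_{\min},\Lambda,\delta_0$. We write $p_*=1/2+\varepsilon$ and interpret $1/0$ as $\infty$.

### 5.1 A minimum distance estimator

Let $\hat p_j$, $\hat\varphi_j$ and $\hat F$ be the empirical versions of $p_j$, $\varphi_j$ and $F$. Let $\bar y_j$ be the mean outcome among observations with $z^b=j$. Use arbitrary admissible values for empty strata.

Among $\Lambda$-Lipschitz distribution functions on $[0,1]$, choose $\hat G$ to minimize
$$\Big\|\hat F-\sum_j\hat p_j\,\hat G\circ\hat\varphi_j\Big\|.$$
This is a linear program. Since $\delta_\lambda=-\int_0^1\sum_j\lambda_jG(\varphi_j(t))\,dt$, define
$$\hat\delta=-\int_0^1\sum_j\lambda_j\hat G(\hat\varphi_j(t))\,dt,\qquad \hat\beta=\frac{\sum_j\lambda_j\bar y_j}{\tilde\delta}, \tag{12}$$
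where $\tilde\delta$ is a nearest point to $\hat\delta$ with $|\tilde\delta|\ge\delta_0$.

Put
$$\eta_n=\sum_j|\hat p_j-p_j|+\Lambda\max_j\|\hat\varphi_j-\varphi_j\|+\|\hat F-F\|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function based on $m$ observations has error greater than $t$ with probability at most $2e^{-2mt^2}$ (Massart, 1990). Applying it within strata gives $\mathrm E\eta_n\le Cn^{-1/2}$.

For every candidate, the empirical criterion is within $\eta_n$ of its population version, which vanishes at $G$. Therefore
$$\Big\|\sum_jp_j(\hat G-G)\circ\varphi_j\Big\|\le2\eta_n .$$
We also have $|\tilde\delta-\delta_\lambda|\le2|\hat\delta-\delta_\lambda|\le4(\|\hat G-G\|+\eta_n)$, and the numerator of $\hat\beta$ has mean absolute error at most $Cn^{-1/2}$. For $\varepsilon\ge0$, Lemma 1 and Jensen's inequality now give
$$\mathrm E|\hat\beta-\beta_\lambda|\le C\min\Big\{\frac1{\varepsilon\sqrt n},\ n^{-1/6}\Big\}. \tag{13}$$
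If $j_*\in\{0,K\}$, the term $n^{-1/6}$ can be replaced by $n^{-1/4}$. The estimator uses neither $\varepsilon$ nor $j_*$.

### 5.2 Lower bounds

We first reduce the problem to changing the conditional exposure distributions at a single point.

**Lemma 3.** *Let $(\varphi_j,G)$ and $(\tilde\varphi_j,\tilde G)$ be two systems of continuous distribution functions on $[0,1]$. In each, suppose the first-stage functions are nonincreasing in $j$ and the noise density lies in $[1/\Lambda,\Lambda]$. Define $F$ and $\tilde F$ by (2). If $\chi^2(\tilde F,F)$ and all $\chi^2(\tilde\varphi_j,\varphi_j)$ are at most $1/(2n)$, then for every $t_0\in(0,1)$,*
$$\mathcal R_n(p)\ge c\Delta,\qquad \Delta=\Big|\sum_j\lambda_j\{\tilde G(\tilde\varphi_j(t_0))-G(\varphi_j(t_0))\}\Big|.$$

*Proof.* We embed each system in a model with two blocks. The blocks have the same masses in both populations, and $z^a$ has distribution $p$.

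The first block has mass $\gamma/4$ and follows the given system, with exposures transformed by
$$t\mapsto\frac{t+S\,1\{t>t_0\}}{2+2S}\in[0,1/2].$$
The second block has the remaining mass and is common to both models. In it, $x_j=1/2+\xi/4+1\{j\ge k\}/4$, where $\xi$ is uniform on $(0,1)$ and $k$ attains the maximum defining $\gamma$. Let $y=1\{x>3/4\}$.

The distribution of $(z^b,y^b)$ is the same in both models. The common numerator of $\beta_\lambda$ has modulus at least $3\gamma/4$. The second block contributes at least $3\gamma/16$ in modulus to $\delta_\lambda$, and the first contributes at most $\gamma/8$. Thus both models belong to $\mathcal M(p)$.

As $S\to\infty$, the absolute difference of the two denominators tends to $\gamma\Delta/8$. For large $S$, the two values of $\beta_\lambda$ therefore differ by at least $c\Delta$.

The Kullback–Leibler divergence between the two data distributions is at most $1$. By Pinsker's inequality, their total variation distance $\mathrm{TV}$ is at most $2^{-1/2}$. Le Cam's two-point inequality bounds the larger of the two risks below by $(1-\mathrm{TV})/2$ times the difference of the parameters (Tsybakov, 2009, Chapter 2). ∎

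**No majority.** Suppose $p_*<1/2$. Rescale the walk of Lemma 2 so that $L=1$. Take $\varphi_j=\tilde\varphi_j=\psi_j$, $G(r)=r$ and $\tilde G(r)=r+cD(r)$ with $c$ small. Then $F=\tilde F$, while $\Delta=c|\sum_j\lambda_j\psi_j(t_0)|>0$ does not depend on $n$.

**A majority.** Suppose $\varepsilon\ge0$. We hide a rapid oscillation of $G$ behind a small error in the first stage.

Fix smooth functions $\chi,\zeta$ with values in $[0,1]$. Let $\chi$ have compact support in $(0,1)$ and equal $1$ on $[1/5,4/5]$. Let $\zeta$ be supported in $[2/5,3/5]$ and equal $1$ near $1/2$. Put $\sigma_{j_*}=0$ and $\sigma_{j_*\mp i}=\pm(2i-1)$ for $i\ge1$. All shifts other than $\sigma_{j_*}$ are odd.

Let $\eta=c_2n^{-1/2}$, and let $N$ be a large integer with $\eta N^2\le1$. Define
$$\varphi_j(t)=t+\sigma_j\chi(t)/N,\qquad \tilde\varphi_{j_*}(t)=t+\eta\chi(t),\qquad \tilde\varphi_j=\varphi_j\quad(j\ne j_*).$$
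For $N\ge C$, both families are ordered distribution functions on $[0,1]$.

Set
$$\mu=\sum_jp_j\sigma_j,\qquad \kappa=\varepsilon+\frac{|\mu|}N+\frac1{N^2},\qquad h=c_1\min\Big\{\frac\eta\kappa,\frac1N\Big\},$$
and
$$B(r)=\frac{h}{\pi N}\,\zeta(r)\sin\{\pi N(r-\tfrac12)\},\qquad D=B',\qquad A(r)=-\frac1{p_*\eta}\sum_jp_jB(r+\sigma_j/N).$$
The two noise distributions are $\tilde G(r)=r+A(r)$ and $G=\tilde G-D$.

Because the nonzero shifts are odd,
$$A(r)=-\frac{h\,Q(r)\sin\{\pi N(r-\frac12)\}}{\pi Np_*\eta},\qquad Q(r)=p_*\zeta(r)-\sum_{j\ne j_*}p_j\zeta(r+\sigma_j/N).$$
Taylor expansion gives $Q=2\varepsilon\zeta-\mu\zeta'/N+O(N^{-2})$, and the same holds for its first three derivatives. These functions are therefore all bounded by $C\kappa$. It follows that
$$\|A'\|\le Cc_1,\qquad\|A'''\|\le Cc_1N^2,\qquad\|D'\|\le Cc_1. \tag{14}$$
For small $c_1$, both noise densities lie in $[1/\Lambda,\Lambda]$.

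By the choice of supports, $D(\varphi_j(t))=D(t+\sigma_j/N)$ and $A(\tilde\varphi_{j_*}(t))=A(t+\eta)$ for all $t$. In particular, $\sum_jp_jD(\varphi_j(t))=-p_*\eta A'(t)$. Hence
$$\begin{aligned}\tilde F(t)-F(t)&=\sum_jp_jD(\varphi_j(t))+p_*\{\tilde G(\tilde\varphi_{j_*}(t))-\tilde G(t)\}\\&=p_*\{\eta\chi(t)+A(t+\eta)-A(t)-\eta A'(t)\}.\end{aligned} \tag{15}$$
By (14), the derivative of (15) is at most $C(\eta+\eta^2N^2)\le C\eta$ in modulus. The density of $F$ is at least $p_*/\Lambda$. So $\chi^2(\tilde F,F)\le C\eta^2$. We also have $\chi^2(\tilde\varphi_{j_*},\varphi_{j_*})\le C\eta^2$. Lemma 3 applies when $c_2$ is small.

It remains to show that $\Delta\ge ch$ at some point. Near $1/2$ we have $D(r)=h\cos\{\pi N(r-\frac12)\}$. If $\lambda_{j_*}\ne0$, take $t_0=1/2$. Then
$$\Delta=\big|2\lambda_{j_*}h+\lambda_{j_*}\{\tilde G(\tfrac12+\eta)-\tilde G(\tfrac12)\}\big|\ge2|\lambda_{j_*}|h .$$

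If $\lambda_{j_*}=0$, we make the same local change in both systems. Fix a smooth $\omega\ge0$ supported in $[\pi/4,3\pi/4]$ with $\omega(\pi/2)>0$. Take it small enough in $C^1$ that the functions
$$\theta_j(\theta)=\arccos\{\cos\theta-\lambda_j\omega(\theta)/p_j\}$$
are increasing on $[0,\pi]$ and satisfy $|\theta_j(\theta)-\theta|\le\pi/4$. For $j\ne j_*$ and $t=\frac12+\theta/(\pi N)$ with $0\le\theta\le\pi$, redefine
$$\varphi_j(t)=\tilde\varphi_j(t)=\frac12+\frac{\sigma_j}N+\frac{\theta_j(\theta)}{\pi N}.$$
The ordering in $j$ is preserved, and $D(\varphi_j(t))$ increases by $h\lambda_j\omega(\theta)/p_j$. Since $\sum_j\lambda_j=0$, equation (15) is unchanged. At $\theta=\pi/2$ we obtain $\Delta=h\,\omega(\pi/2)\sum_j\lambda_j^2/p_j\ge ch$.

Thus $\mathcal R_n(p)\ge ch$ in both cases. The choice $N=\lfloor\eta^{-1/2}\rfloor$ gives $h\ge c\min\{\eta/\varepsilon,\eta^{1/2}\}$. If $p$ is symmetric about $j_*$, then $\mu=0$, and the choice $N=\lfloor\eta^{-1/3}\rfloor$ gives $h\ge c\min\{\eta/\varepsilon,\eta^{1/3}\}$. Taking $c_2$ small makes $N$ large enough for every $n$. Together with (13), this proves the following.

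**Proposition 3.** *Let $p_*=1/2+\varepsilon$. The constants in (i)–(iii) do not depend on $n$ or $\varepsilon$, and the estimator (12) attains the upper bounds.*

*(i) If $\varepsilon\ge0$ and $j_*\in\{0,K\}$, then*
$$\mathcal R_n(p)\asymp\min\Big\{\frac1{\varepsilon\sqrt n},\ n^{-1/4}\Big\}.$$

*(ii) If $\varepsilon\ge0$ and $p$ is symmetric about $j_*$, then*
$$\mathcal R_n(p)\asymp\min\Big\{\frac1{\varepsilon\sqrt n},\ n^{-1/6}\Big\}.$$

*(iii) For every $p$ with $\varepsilon\ge0$, the risk lies between constant multiples of the rates in (i) and (ii).*

*(iv) If $\varepsilon<0$, then $\inf_n\mathcal R_n(p)>0$.*

**Remark 4.** For a binary instrument, equal allocation is the least favorable design. The minimax rate is $n^{-1/4}$ when $p_0=1/2$, and $n^{-1/2}$ for every other fixed $p_0$.

## 6. Application: A single SNP in Hardy–Weinberg equilibrium

Let $z$ count the minor alleles at one SNP, with minor allele frequency $\alpha\in(0,1/2]$ in population $b$. Under Hardy–Weinberg equilibrium,
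$$p=\big((1-\alpha)^2,\ 2\alpha(1-\alpha),\ \alpha^2\big).$$
The major homozygote has probability at least one half when $\alpha\le1-1/\sqrt2$. The heterozygote has probability one half only when $\alpha=1/2$, as in an $F_2$ intercross. Propositions 1–3 therefore cover every allele frequency (Table 2).

*Table 2. Identification and minimax rates for a single SNP.*

| Minor allele frequency | Identified for every $f$? | Minimax rate |
|---|---|---|
| $0<\alpha<1-1/\sqrt2$ | Yes | $n^{-1/2}$ |
| $\alpha=1-1/\sqrt2$ | Yes | $n^{-1/4}$ |
| $1-1/\sqrt2<\alpha<1/2$ | No | no consistent estimator |
| $\alpha=1/2$ | Yes | $n^{-1/6}$ |

Table 3 applies the criterion to the allele frequencies reported in Table 1 of Zhao et al. (2019). It holds in twelve of the fifteen cases. The same SNP can pass in one outcome population and fail in another.

*Table 3. The largest genotype probability $p_*$ under Hardy–Weinberg equilibrium. Values below one half are in bold.*

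| SNP | African | East Asian | European | South Asian | American |
|---|---|---|---|---|---|
| rs13021737 | 0.82 | 0.83 | 0.68 | 0.76 | 0.74 |
| rs1421085 | 0.89 | 0.69 | **0.49** | **0.48** | 0.58 |
| rs6567160 | 0.61 | 0.67 | 0.58 | **0.46** | 0.76 |

## 7. Summary and discussion

A survey of the exposure can replace noise homogeneity, with no restriction on the shape of a rank-invariant exposure equation, exactly when the instrument has a value of probability at least one half. Four qualifications are worth stating.

1. Structural invariance and rank invariance are maintained throughout, and the survey must represent population $b$. The results do not cover a binary exposure.
2. Proposition 2 is a worst-case statement. Particular exposure equations, such as additive ones, still identify the effect without a majority. A bold entry in Table 3 means that such further information is needed.
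3. Proposition 2 holds for a linear outcome equation. The lower bounds in Proposition 3 use a nonlinear one, and faster rates may be possible under linearity.
4. We have not determined the exact rate when $p_*=1/2$ is attained at an interior value of an asymmetric distribution. Proposition 3 places it between $n^{-1/4}$ and $n^{-1/6}$.
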